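# On the Role of Curvature in Stochastic Geodesically Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of gradient noise in smooth geodesically convex optimization on Hadamard manifolds. Suppose the objective is $L$-smooth, a minimizer lies within distance $D$, the oracle has variance $\sigma^2$, and the curvature is at least $-\kappa$. We prove that the noise term of the minimax oracle complexity is, up to absolute constants,
$$
\min\Big\{1+\sqrt\kappa D,\ \frac{LD^2}{\varepsilon}\Big\}\cdot\frac{\sigma^2D^2}{\varepsilon^2}.
$$
The curvature factor in the classical bound for Riemannian SGD is therefore necessary, but it saturates. Without a curvature bound, the optimal rate after $T$ oracle calls is $T^{-1/3}$ instead of $T^{-1/2}$. This rate is attained by a closed-form method that combines normalized momentum with geodesic weight decay, and whose analysis adapts a recent Kurdyka–Łojasiewicz argument for stochastic conditional gradient methods. Batch sizes up to order $T^{2/3}$ cost nothing, and no method improves this threshold by more than a logarithm. We also obtain the tight noise term on positive definite matrices and answer a question of Zhang and Sra on strongly convex objectives.

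## 1 Introduction

Fréchet means, robust covariance estimators and several metric learning problems are nonconvex in their usual coordinates but geodesically convex (g-convex) on a manifold of nonpositive curvature. On large datasets they are solved with stochastic gradients, under a budget of $T$ oracle calls.

In Euclidean space, noise of variance $\sigma^2$ costs $\Theta(\sigma^2D^2/\varepsilon^2)$ calls (Nemirovski and Yudin, 1983; Lan, 2012). On a manifold with curvature in $[-\kappa,0]$, the guarantee of Zhang and Sra (2016) for Riemannian SGD is larger by a factor of order
$$
\zeta:=1+\sqrt\kappa D .
$$
The lower bounds we know of leave this factor unexplained. They show that about $\zeta/\log\zeta$ queries are needed, which is compatible with curvature being an additive cost. Hence the question: *must curvature multiply the cost of noise, and what can be guaranteed when the curvature is very large or unknown?*

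Our starting point is the analysis of stochastic conditional gradient (SCG) methods in normed spaces by Islamov et al. (2026). They assume the Kurdyka–Łojasiewicz inequality $\|\nabla f(x)\|_*\ge\mu(f(x)-f^\star)$, called $\mu$-KL. A normalized momentum step turns it into a contraction of the function gap, and weight decay keeps the iterates bounded. Under a fixed budget, the resulting error has a plateau of height $T^{-1/3}$ that ends at batch size $T^{2/3}$.

That argument never expands a squared distance to the minimizer, which is the step at which curvature enters Riemannian analyses. We show that a version of it works on every Hadamard manifold with $\mu=1/D$. In flat space the rate $T^{-1/3}$ would be suboptimal for convex functions. Over Hadamard manifolds, we prove that both the height and the endpoint of the plateau are optimal, the latter up to a logarithm.

We make the following contributions.

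- **A closed-form, curvature-free method.** Algorithm 1 has expected error $O\big(LD^2B/T+(L\sigma^2D^4/T)^{1/3}\big)$ for every batch size $B$, with no logarithmic factors (Theorem 1).
- **The minimax noise term at every curvature.** We prove matching upper and lower bounds for arbitrary randomized methods (Corollary 1). Up to a logarithm, the lower bound holds even when every sample loss is g-convex and its values are observed.
- **Consequences.** We determine the noise term on positive definite matrices (Theorem 4), the complexity under strong convexity (Theorem 5), and the critical batch size (Corollary 2).

## 2 Related Works

**Stochastic Riemannian methods.** Bonnabel (2013) proved asymptotic convergence of Riemannian SGD, and Tripuraneni et al. (2018) studied averaging near the solution. For smooth g-convex objectives on a domain of diameter $D$, Zhang and Sra (2016) obtained an error of order $\zeta LD^2/T+\sigma D\sqrt{\zeta/T}$. For $\lambda$-strongly g-convex objectives with subgradients of second moment $G^2$, they obtained $\zeta G^2/(\lambda T)$ and posed the improvement of its curvature dependence as an open problem.

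**Curvature-free guarantees.** With exact gradients, about $LD^2/\varepsilon$ queries are known to suffice (Martínez-Rubio and Pokutta, 2023; see also Criscitiello and Boumal, 2023). Other curvature-free results use implicit steps (Bačák, 2014; Roux et al., 2025) or the stronger assumption of horospherical convexity (Criscitiello and Kim, 2025; Sahinoglu and Shahrampour, 2025).

The closest method is the stochastic Riemannian Frank–Wolfe algorithm of Weber and Sra (2022). With growing batches, as in Hazan and Luo (2016), that approach already gives an $\varepsilon^{-3}$ oracle count. Each of its steps minimizes $z\mapsto\langle g,\log_xz\rangle$ over a set, a problem that is generally not g-convex. Theorem 1 removes this subproblem and the need for large batches. Theorem 3 shows that the exponent is optimal.

**Lower bounds.** Hamilton and Moitra (2021) compared hyperbolic volume growth with the information in a noisy answer to rule out acceleration. Criscitiello and Boumal (2022, 2023) proved an $\Omega(\zeta/\log\zeta)$ bound for deterministic methods with exact gradients, by adding small bumps to a strongly convex function. Our first lower bound applies the volume argument at low signal-to-noise ratio, in the style of Raginsky and Rakhlin (2011). Our second combines a randomized bump construction with the Bernoulli oracle idea of Arjevani et al. (2023).

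**Normalized steps and weight decay.** Momentum for conditional gradient and normalized methods was analyzed by Mokhtari et al. (2020) and Cutkosky and Mehta (2020). The link between weight decay and Frank–Wolfe steps appears in Xie and Li (2024), Pethick et al. (2025) and Kovalev (2025). We take the KL formulation and the fixed-budget view of batch size from Islamov et al. (2026).

---

**Algorithm 1: Geodesic SCG**

**Input:** base point $o$, radius $D$, batch size $B$, momentum parameter $\alpha\in(0,1]$. Set $x_0=y_0=o$ and $m_0=0$.

**For** $k=1,\dots,K$, with $\beta_k=\frac{2}{k+1}$ and $\alpha_k=\min\{1,\max\{\alpha,4/k\}\}$:

1. Decay: $y_k=\exp_{x_{k-1}}(\beta_k\log_{x_{k-1}}o)$.
2. Let $g_k$ be the average of $B$ stochastic gradients at $y_k$.
3. Momentum: $m_k=(1-\alpha_k)P_{y_{k-1}\to y_k}m_{k-1}+\alpha_kg_k$.
4. Step: $x_k=\exp_{y_k}(-\beta_kD\,m_k/\|m_k\|)$, where $0/0=0$.

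**Output:** $x_K$.

---

## 3 Problem Formulation and Assumptions

We consider $\min_{x\in\mathcal M}f(x)$, where $\mathcal M$ is a Hadamard manifold: complete, simply connected, and of nonpositive sectional curvature. We write $d$ for the distance, $\exp$ and $\log$ for the exponential map and its inverse, and $P_{x\to y}$ for parallel transport along the geodesic from $x$ to $y$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** For some $\kappa\in[0,\infty]$, the sectional curvatures satisfy
$$
-\kappa\le\sec\le0. \tag{A1}
$$
The value $\kappa=\infty$ allows every Hadamard manifold.

**Assumption 2.** The function $f$ has a minimizer $x^\star$ within distance $D$ of a given point $o$, and
$$
f(y)\ge f(x)+\langle\nabla f(x),\log_xy\rangle\quad\text{for all }x,y. \tag{A2}
$$
We write $f^\star=f(x^\star)$.

**Assumption 3.** The function $f$ is $L$-smooth:
$$
\|\nabla f(y)-P_{x\to y}\nabla f(x)\|\le L\,d(x,y)\quad\text{for all }x,y. \tag{A3}
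$$

**Assumption 4.** A call at $x$ draws a fresh sample $\xi$ and returns $g(x;\xi)$ with
$$
\mathbb E\,g(x;\xi)=\nabla f(x),\qquad\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2. \tag{A4}
$$

A *method* knows $\mathcal M$, $o$ and the parameters, and may be randomized. It runs for $K\ge1$ rounds. In each round it calls the oracle at $B$ arbitrary points chosen from the earlier answers, so its budget is $T=KB$. It is *$\varepsilon$-accurate* if, on every instance, its output satisfies $f(\hat x)-f^\star\le\varepsilon$ with probability at least $2/3$.

Let $\mathsf T(\varepsilon)$ be the least budget of an $\varepsilon$-accurate method under (A1)–(A4), and define
$$
\zeta_\varepsilon:=\min\{\zeta,\ LD^2/\varepsilon\}.
$$

## 4 Theoretical Analysis

This section states the results and explains their mechanisms. The proofs are in the appendices.

### 4.1 Upper Bounds

**Theorem 1.** *Let (A2)–(A4) hold on any Hadamard manifold, and let $T=KB\ge\sigma^2/(LD)^2$. Set $\alpha=\min\{1,B(LD/(\sigma T))^{2/3}\}$, with $\alpha=1$ if $\sigma=0$. Then the iterates of Algorithm 1 stay within distance $D$ of $o$, and*
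$$
\mathbb E[f(x_K)-f^\star]\le25\,\frac{LD^2B}{T}+40\Big(\frac{L\sigma^2D^4}{T}\Big)^{1/3}.
$$

**Remark 1.** These are the first two terms of the bound of Islamov et al. (2026) with $\mu=1/D$. Their theorem requires one value of $\mu$ on a ball of radius larger than $1/\mu$, whereas convexity only gives $\mu=1/d(x,x^\star)$. Lemma 1 supplies a KL inequality with constant $1/D$ that also pays for the decay step. Performing the decay and the normalized step along separate geodesics lets the triangle inequality control the radius.

When the curvature is moderate, we use Algorithm 1 as a warm start for Riemannian SGD.

**Theorem 2.** *For $0<\varepsilon\le LD^2$,*
$$
\mathsf T(\varepsilon)\le C\Big(\frac{LD^2}{\varepsilon}+\zeta_\varepsilon\frac{\sigma^2D^2}{\varepsilon^2}\Big).
$$

### 4.2 Lower Bounds

**Theorem 3.** *Let $0<\varepsilon\le cLD^2$. The following bounds hold already for instances on a hyperbolic plane, or on the real line when $\zeta_\varepsilon$ is below an absolute constant.*

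*(a) Suppose the oracle returns the gradient plus isotropic Gaussian noise. Then every $\varepsilon$-accurate method has*
$$
T\ge c\,\zeta_\varepsilon\frac{\sigma^2D^2}{\varepsilon^2}.
$$

*(b) Suppose $f=\mathbb EF(\cdot;\xi)$, every $F(\cdot;\xi)$ is differentiable and g-convex, and the oracle returns its value and gradient. Then every $\varepsilon$-accurate method has*
$$
T\ge\frac{c\,\zeta_\varepsilon}{\log(2\zeta_\varepsilon)}\Big(1+\frac{\sigma^2D^2}{\varepsilon^2}\Big)
\qquad\text{and}\qquad
K\ge\frac{c\,\zeta_\varepsilon}{\log(2B\zeta_\varepsilon)}.
$$
*This bound on $T$ persists if each sample may be evaluated at two simultaneously chosen points.*

The mechanism is as follows. A hyperbolic ball of radius $D$ contains $e^{\Omega(\zeta)}$ well-separated candidate minimizers. A function of slope $\varepsilon/D$ reveals only $O(\varepsilon^2/(\sigma D)^2)$ nats about its minimizer per call. Its level sets have curvature about $\sqrt\kappa$, so it is $L$-smooth as long as $\sqrt\kappa\,\varepsilon/D\lesssim L$. This is the condition $\zeta\lesssim LD^2/\varepsilon$, and Theorem 1 shows that more curvature causes no further harm.

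Combining Theorems 2 and 3 gives the main result.

**Corollary 1 (Minimax complexity).** *If $\varepsilon\le cLD^2$ and $L\varepsilon\le\zeta_\varepsilon\sigma^2$, then*
$$
\mathsf T(\varepsilon)=\Theta\Big(\min\Big\{\zeta\,\frac{\sigma^2D^2}{\varepsilon^2},\ \frac{L\sigma^2D^4}{\varepsilon^3}\Big\}\Big).
$$
*If $\varepsilon\le cLD^2$ and $\zeta\ge LD^2/\varepsilon$, then for every $\sigma\ge0$ the complexity is of order $LD^2/\varepsilon+L\sigma^2D^4/\varepsilon^3$, up to a logarithm in the first term.*

The cost of noise thus has three regimes.

1. For $\sqrt\kappa D\lesssim1$, it has the Euclidean value $\sigma^2D^2/\varepsilon^2$.
2. For $1\lesssim\sqrt\kappa D\lesssim LD^2/\varepsilon$, it grows linearly in $\sqrt\kappa D$, and the noise term of Riemannian SGD is optimal.
3. For $\sqrt\kappa D\gtrsim LD^2/\varepsilon$, it equals $L\sigma^2D^4/\varepsilon^3$, which Algorithm 1 attains.

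### 4.3 Positive Definite Matrices and Strong Convexity

The cone of $N\times N$ positive definite matrices with the affine-invariant metric has curvature in $[-1/2,0]$. For $D\ge1$, Theorem 2 bounds its noise term by $C\sigma^2D^3/\varepsilon^2$. The cubic dependence on $D$ is necessary at every matrix size.

**Theorem 4.** *Let $N\ge2$, $D\ge C$ and $\varepsilon\le LD/160$. Every method that is $\varepsilon$-accurate under (A2)–(A4) on this manifold has $T\ge c\,\sigma^2D^3/\varepsilon^2$.*

Finally, consider the setting of the question of Zhang and Sra (2016). We minimize $f$ over the closed ball of radius $D$ around $o$, under (A1) with $\kappa<\infty$. The oracle has second moment at most $G^2$, and its mean $\bar g(x)$ satisfies
$$
f(y)\ge f(x)+\langle\bar g(x),\log_xy\rangle+\tfrac\lambda2d(x,y)^2
$$
on the ball. Smoothness is not assumed.

**Theorem 5.** *In this setting, run projected Riemannian SGD with stepsizes $6/(\lambda(t+2))$, and output iterate $t\in\{1,\dots,T\}$ with probability proportional to $t(t+1)$. The expected error is at most*
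$$
\frac{9G^2}{2\lambda T}+\frac{27\kappa G^4}{\lambda^3T^2}.
$$
*For $G\ge140\lambda D$ and $\varepsilon\le\lambda D^2$, this is optimal: the minimax budget is*
$$
\Theta\Big(\frac{G^2}{\lambda\varepsilon}\big(1+\sqrt{\kappa\varepsilon/\lambda}\big)\Big).
$$

Under strong convexity, curvature therefore disappears from the leading term and remains in an unavoidable $T^{-2}$ term.

## 5 Strategies for Batch Size Choice

Theorem 1 and both parts of Theorem 3 determine how far a fixed budget can be parallelized when no curvature bound is available.

**Corollary 2 (Critical batch size).** *Let $\kappa=\infty$, $\sigma>0$ and $\varepsilon\le cLD^2$. Put $T_\varepsilon=L\sigma^2D^4/\varepsilon^3$ and $B_\varepsilon=\sigma^2D^2/\varepsilon^2$. The least budget of an $\varepsilon$-accurate method with batch size $B$ lies between*
$$
c\,T_\varepsilon\Big(1+\frac{B}{B_\varepsilon\log(2BLD^2/\varepsilon)}\Big)
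\qquad\text{and}\qquad
C\,T_\varepsilon\Big(1+\frac{B}{B_\varepsilon}\Big).
$$

Since $B_\varepsilon=(\sigma T_\varepsilon/(LD))^{2/3}$, the resulting rule is
$$
\boxed{\ B\le B_\star:=\Big(\frac{\sigma T}{LD}\Big)^{2/3},\qquad\alpha=\frac{B}{B_\star},\qquad\beta_k=\frac2{k+1}.\ }
$$
For comparison, accelerated methods in Euclidean space tolerate batches of order $T^{3/4}$ (Cotter et al., 2011). If $\kappa$ is known, the proof of Theorem 2 switches from Algorithm 1 to SGD once the error is about $LD^2/\zeta$.

## 6 Conclusion

Negative curvature multiplies the cost of gradient noise by $\min\{\zeta,LD^2/\varepsilon\}$. At saturation, the $T^{-1/3}$ rate and the $T^{2/3}$ batch rule from the KL analysis of conditional gradient methods describe the minimax behavior of smooth g-convex optimization.

## Limitations and Future Work

The noise term is tight up to constants, but the noise-free term $LD^2/\varepsilon$ is not tight when $\zeta\ll LD^2/\varepsilon$. Acceleration is possible there (Kim and Yang, 2022), and we do not address its exact rate. Theorem 3(b) loses a logarithm. Its sample losses have smoothness constants much larger than $L$, so it does not cover oracles whose individual losses are all $L$-smooth.

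# Appendix

## A Geometric Facts

On a Hadamard manifold, projection onto a closed ball is nonexpansive, and
$$
\|\log_ya-\log_yb\|\le d(a,b) \tag{1}
$$
for all $y,a,b$ (Bridson and Haefliger, 1999). Assumption (A3) implies
$$
f(\exp_xv)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2. \tag{2}
$$
Under (A1) with $\kappa<\infty$, and with $r=d(x,z)$, the distance inequality of Zhang and Sra (2016) gives
$$
d(\exp_xv,z)^2\le r^2-2\langle v,\log_xz\rangle+(1+\sqrt\kappa\,r)\|v\|^2. \tag{3}
$$
Their coefficient is $\sqrt\kappa\,r\coth(\sqrt\kappa\,r)$, which is at most $1+\sqrt\kappa\,r$.

## B Proofs of the Upper Bounds

**Lemma 1 (KL inequality after decay).** *Let (A2) hold, $\beta\in(0,1]$, and $y=\exp_x(\beta\log_xo)$. Then*
$$
\beta D\,\|\nabla f(y)\|\ge(f(y)-f^\star)-(1-\beta)(f(x)-f^\star).
$$

*Proof.* Since $y$ lies on the geodesic from $x$ to $o$, we have $(1-\beta)\log_yx=-\beta\log_yo$. Apply (A2) at $y$ to the points $x$ and $x^\star$, with weights $1-\beta$ and $\beta$:
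$$
(1-\beta)f(x)+\beta f^\star\ge f(y)+\beta\langle\nabla f(y),\log_yx^\star-\log_yo\rangle.
$$
By (1), $\|\log_yx^\star-\log_yo\|\le D$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** *The iterates of Algorithm 1 satisfy $d(x_k,o)\le D$, $d(y_k,o)\le D$ and $d(y_{k-1},y_k)\le4D/k$.*

*Proof.* If $d(x_{k-1},o)\le D$, then $d(y_k,o)\le(1-\beta_k)D$. Since $d(x_k,y_k)\le\beta_kD$, we get $d(x_k,o)\le D$. Also $y_1=y_0$. For $k\ge2$, passing through $x_{k-1}$ gives $d(y_{k-1},y_k)\le(\beta_{k-1}+\beta_k)D\le4D/k$. ∎

**Lemma 3.** *Let $e_k=m_k-\nabla f(y_k)$ and $s=\sigma/\sqrt B$. For $k\ge1$,*
$$
\mathbb E\|e_k\|^2\le2V_k,\qquad V_k:=\alpha_ks^2+\Big(\frac{4LD}{k\alpha_k}\Big)^2 .
$$

*Proof.* Write $P=P_{y_{k-1}\to y_k}$ and $w_k=P\nabla f(y_{k-1})-\nabla f(y_k)$. By (A3) and Lemma 2, $\|w_k\|\le4LD/k$. We have
$$
e_k=(1-\alpha_k)(Pe_{k-1}+w_k)+\alpha_k(g_k-\nabla f(y_k)).
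$$
The first summand is determined by the past, and the second has conditional mean zero. Since $P$ is an isometry, convexity of the squared norm bounds the squared norm of the first summand by $(1-\alpha_k)\|e_{k-1}\|^2+\|w_k\|^2/\alpha_k$. Therefore
$$
\mathbb E\|e_k\|^2\le(1-\alpha_k)\mathbb E\|e_{k-1}\|^2+\alpha_kV_k .
$$
This proves the claim when $\alpha_k=1$, and in particular for $k\le4$.

Otherwise $\alpha_k\ge4/k$, so
$$
1-\alpha_k\le(1-\alpha_k/2)^2\le(1-\alpha_k/2)(1-1/k)^2 .
$$
Because $\alpha_k$ is nonincreasing and $k\alpha_k$ is nondecreasing, $(1-1/k)^2V_{k-1}\le V_k$. By induction, $\mathbb E\|e_k\|^2\le2(1-\alpha_k/2)V_k+\alpha_kV_k=2V_k$. ∎

**Proof of Theorem 1.** Put $\Delta_k=f(x_k)-f^\star$. The normalized direction satisfies
$$
\langle\nabla f(y_k),-m_k/\|m_k\|\rangle\le-\|m_k\|+\|e_k\|\le-\|\nabla f(y_k)\|+2\|e_k\|.
$$
Combining this with (2) and Lemma 1,
$$
\Delta_k\le(1-\beta_k)\Delta_{k-1}+2\beta_kD\|e_k\|+\tfrac12L\beta_k^2D^2 .
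$$
Multiply by $k(k+1)/2$ and telescope:
$$
\Delta_K\le\frac{2LD^2}{K+1}+\frac{4D}{K(K+1)}\sum_{k=1}^Kk\|e_k\|.
$$
Since $\alpha\le\alpha_k\le\alpha+4/k$, Lemma 3 gives
$$
k\,\mathbb E\|e_k\|\le\sqrt2\,\big(ks\sqrt\alpha+2s\sqrt k+4LD/\alpha\big).
$$
Using $s^2/K=\sigma^2/T$, we obtain
$$
\mathbb E\Delta_K\le\frac{25LD^2}{\alpha K}+3Ds\sqrt\alpha+\frac{12\sigma D}{\sqrt T}.
$$
Let $Q=(L\sigma^2D^4/T)^{1/3}$. Our choice is $\alpha=\min\{1,(LD/(sK))^{2/3}\}$, so $LD^2/(\alpha K)\le LD^2/K+Q$ and $Ds\sqrt\alpha\le Q$. The condition $T\ge\sigma^2/(LD)^2$ gives $\sigma D/\sqrt T\le Q$. Adding the three terms proves the bound, and Lemma 2 gives the claim on the iterates. ∎

**Proof of Theorem 2.** For any $\varepsilon'\le LD^2$, Theorem 1 with $B=1$ gives expected error $\varepsilon'$ using
$$
C\,\frac{LD^2}{\varepsilon'}\Big(1+\frac{\sigma^2D^2}{\varepsilon'^2}\Big) \tag{4}
$$
calls. If $\zeta\ge LD^2/\varepsilon$, take $\varepsilon'=\varepsilon/3$ and apply Markov's inequality.

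Otherwise take $\varepsilon'=LD^2/\zeta\ge\varepsilon$. Then (4) is within the claimed budget, and it produces a point $z_0$ with
$$
d(z_0,x^\star)\le2D,\qquad\mathbb E[f(z_0)-f^\star]\le LD^2/\zeta .
$$
Run $S$ steps $z_{t+1}=\exp_{z_t}(-\eta\,g(z_t;\xi_t))$ with $\eta=\min\{1/L,\ D/(\sigma\sqrt{\zeta S})\}$.

Let $r_t=d(z_t,x^\star)$, $\Delta_t=f(z_t)-f^\star$ and $Z=30\zeta$. Let $\tau$ be the first $t$ with $r_t>30D$. For $t<\tau$, inequalities (3), (A2) and (2) give the conditional bounds
$$
\mathbb E_tr_{t+1}^2\le r_t^2-2\eta\Delta_t+Z\eta^2(\|\nabla f(z_t)\|^2+\sigma^2),
$$
$$
\mathbb E_t\Delta_{t+1}\le\Delta_t-\tfrac\eta2\|\nabla f(z_t)\|^2+\tfrac\eta2\sigma^2 .
$$
As in Zhang and Sra (2016), we combine them so that the gradient terms cancel. The potential $\Phi_t=r_t^2+2Z\eta\Delta_t$ satisfies
$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-2\eta\Delta_t+2Z\eta^2\sigma^2\qquad(t<\tau).
$$
We have $\mathbb E\Phi_0\le64D^2$ and $2Z\eta^2\sigma^2S\le60D^2$. Hence
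$$
\mathbb E\Phi_{\tau\wedge S}+2\eta\,\mathbb E\sum_{t<\tau\wedge S}\Delta_t\le124D^2 .
$$
In particular, $\Pr(\tau\le S)\le124/900<1/6$.

Output $z_J$ with $J$ uniform on $\{0,\dots,S-1\}$. Then
$$
\mathbb E[\Delta_J\mathbf 1\{J<\tau\}]\le\frac{62D^2}{\eta S}\le62\Big(\frac{LD^2}{S}+\sigma D\sqrt{\frac\zeta S}\Big).
$$
This is at most $\varepsilon/6$ for $S=\lceil C(LD^2/\varepsilon+\zeta\sigma^2D^2/\varepsilon^2)\rceil$. By Markov's inequality, the total failure probability is at most $1/3$. ∎

## C Proofs of the Lower Bounds

### C.1 Hard Functions

Let $\mathbb H=\{x\in\mathbb C:y:=\operatorname{Im}x>0\}$ with metric $|dx|^2/y^2$, which has curvature $-1$. Let $o=i$. Single bars denote the Euclidean modulus. For $a\in\mathbb R$, define the Busemann function
$$
b_a(x)=\log\frac{|x-a|^2}{y},\qquad\text{so that}\qquad b_a(x)\ge\log|x-a|. \tag{5}
$$
It is the composition of $-\log y$ with the isometry $x\mapsto-1/(x-a)$. Consequently $\|\nabla b_a\|=1$, and for unit vectors $v$,
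$$
\nabla^2b_a[v,v]=1-\langle\nabla b_a,v\rangle^2 .
$$

For a real parameter $n\ge1$, define
$$
\psi(t)=\begin{cases}(t+n)_+^2/(2n),&t\le0,\\ n/2+t+(t-1+e^{-t})/n,&t>0.\end{cases}
$$
This function is convex and vanishes exactly on $(-\infty,-n]$. It satisfies $0\le\psi'\le2$ and $\psi(-n/2)=n/8$. For $t>-n$, we have $\psi''(t)=\min\{1,e^{-t}\}/n$.

**Lemma 4.** *Let $h:\mathbb H\to\mathbb R$ be smooth, and put $\omega=\min\{1,e^{-h}\}$. Suppose that near each point $h=b_a+E$ for some $a$, where $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most $\omega/(4n)$ at that point. Then $\psi\circ h$ is g-convex, $3$-Lipschitz and $5$-smooth.*

*Proof.* Put $\delta=\omega/(4n)\le1/4$. The gradient $\psi'(h)\nabla h$ has norm at most $2(1+\delta)\le3$.

Fix a point with $h>-n$ and a unit vector $v$, and let $u=\langle\nabla b_a,v\rangle$. Then
$$
\nabla^2h[v,v]\ge1-u^2-\delta,\qquad\langle\nabla h,v\rangle^2\ge u^2-2\delta .
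$$
Since $\psi''(h)\ge\psi'(h)\,\omega/(2n)$,
$$
\nabla^2(\psi\circ h)[v,v]\ge\psi'(h)\Big(1-u^2-\delta+\frac{\omega}{2n}(u^2-2\delta)\Big)\ge\psi'(h)\Big(\frac\omega{2n}-2\delta\Big)=0 .
$$
The same quadratic form is at most $2(1+\delta)+(1+\delta)^2\le5$.

Along any geodesic, the field $\psi'(h)\nabla h$ is locally Lipschitz, and its covariant derivative vanishes at almost every time with $h\le-n$. Integrating the Hessian bounds along geodesics proves the lemma. ∎

**Lemma 5.** *There is an absolute constant $C_1\ge2$ with the following property. Let $B\ge1$, and suppose that*
$$
m:=\Big\lfloor\frac{n}{2\log(40C_1n^2B)}\Big\rfloor\ge1 .
$$
*Then there is a random function $h$ satisfying the hypothesis of Lemma 4 such that:*

1. *$h=-n$ at some point within distance $n+1$ of $o$.*
2. *Any randomized method that makes at most $m-1$ rounds of $B$ exact value and gradient queries to $\psi\circ h$ outputs a point with $h<-n/2$ with probability at most $1/10$.*

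*Proof.* **Construction.** Put
$$
\theta=\frac1{4C_1n},\qquad q=\frac{\theta}{10nB},\qquad R_j=q^j .
$$
The choice of $m$ gives $R_m\ge e^{-n/2}$. Let $u_1,\dots,u_m$ be independent and uniform on $[-1,1]$. Set $a_0=0$ and
$$
a_j=a_{j-1}+\theta R_{j-1}u_j,\qquad U_j=\{x\in\mathbb H:|x-a_j|\le R_j\}.
$$
Since $\theta+q\le1/4$,
$$
U_j\subset\{|x-a_{j-1}|\le R_{j-1}/4\}\subset U_{j-1}. \tag{6}
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\chi_j(x)=\chi(|x-a_{j-1}|/R_{j-1})$, and define
$$
h_k=b_{a_0}+\sum_{j=1}^k\chi_j\,(b_{a_j}-b_{a_{j-1}}),\qquad h=h_m .
$$
By (6), $h=b_{a_0}$ outside $U_0$ and $h=b_{a_m}$ on $U_m$. In between,
$$
h=(1-\chi_j)b_{a_{j-1}}+\chi_jb_{a_j}\quad\text{on }U_{j-1}\setminus U_j. \tag{7}
$$
Moreover, $h=h_j$ on the open set $\mathbb H\setminus U_j$.

**Regularity.** The annuli $\{R_{j-1}/2\le|x-a_{j-1}|\le R_{j-1}\}$ are pairwise disjoint by (6). Away from them, $h$ locally equals a Busemann function. Near the $j$th annulus, write $R=R_{j-1}$ and $z=(x-a_{j-1})/R$. There $h=b_{a_{j-1}}+E$ with
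$$
E=2\chi(|z|)\log|1-\theta u_j/z| .
$$
On $1/2\le|z|\le1$, and for $\theta\le1/8$, we have $|E|\le1$. The first two Euclidean derivatives of $E$ in $z$ are bounded there by $C\theta$.

The Christoffel symbols of $\mathbb H$ are $0$ or $\pm1/y$, and $y\le R$ on the annulus. Hence the hyperbolic norms satisfy
$$
\|\nabla E\|+\|\nabla^2E\|\le C\theta\Big(\frac yR+\frac{y^2}{R^2}\Big)\le2C\theta\,\frac yR .
$$
Since $R\le1$, we also have $h\le\log(R^2/y)+1\le\log(R/y)+1$. Thus $y/R\le e\,\omega$. Both norms are therefore at most $C_1\theta\omega=\omega/(4n)$ for a sufficiently large absolute $C_1$.

**Location of low values.** The point $a_m+ie^{-n}$ lies in $U_m$, and $h=-n$ there. Moving from $o$ horizontally and then vertically shows that its distance from $o$ is at most $|a_m|+n\le n+1$. This proves claim 1.

Outside $U_m$, every function $b_a$ with positive weight in (7) has $|x-a|\ge R_m$. The same holds for $b_{a_0}$ outside $U_0$. By (5), $h\ge\log R_m\ge-n/2$ outside $U_m$.

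**Queries.** Fix the method's random seed. Pad the run to $m-1$ rounds, and regard the output as a query in round $m$. Consider the modified run in which round $j$ is answered using $h_j$.

In this run, the queries of round $j$ depend only on $u_1,\dots,u_{j-1}$. Given these variables, $a_j$ is uniform on an interval of length $2\theta R_{j-1}$. Each query of round $j$ therefore lies in $U_j$ with probability at most $R_j/(\theta R_{j-1})=q/\theta$.

With probability at least $1-mBq/\theta\ge9/10$, all queries of round $j$ avoid $U_j$ for every $j\le m$. On this event the true and modified runs coincide, by induction, because $h=h_j$ outside $U_j$. The output then lies outside $U_m$, which proves claim 2. ∎

### C.2 Proof of Theorem 3

Let $n_0\ge18$ be an absolute constant such that $m\ge1$ in Lemma 5 whenever $n\ge n_0$ and $B=2$. Assume $\varepsilon\le LD^2/(320n_0)$, and set
$$
n=\min\Big\{\frac{\sqrt\kappa D}2,\ \frac{LD^2}{320\varepsilon}\Big\},\qquad\Lambda=\frac{96\varepsilon}D .
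$$
All instances below have $f^\star=0$ and are $\Lambda$-Lipschitz. Call a point *good* if $f<2\varepsilon$ there. We prove the bounds for every method that finds a good point with probability at least $2/3$.

**Scaling.** Suppose first that $n\ge n_0$. Then $\zeta_\varepsilon/320\le n\le\zeta_\varepsilon$. Multiply all lengths in $\mathbb H$ by $D/(2n)$. The curvature becomes $-4n^2/D^2\ge-\kappa$, and the distance $n+1$ becomes at most $D$. For $h$ as in Lemma 4, let
$$
f=\frac{16\varepsilon}n\,\psi\circ h .
$$
In the new metric, $f$ is g-convex and $\Lambda$-Lipschitz. Its smoothness constant is at most $320\varepsilon n/D^2\le L$. A point is good exactly when $h<-n/2$.

**Part (a).** We may assume $\sigma>0$. Take $h=b_a$, with $a$ uniform on the set $\mathcal A$ of multiples of $3e^{-n/2}$ in $[0,1]$. Then $|\mathcal A|\ge e^{n/2}/3$, and $a+ie^{-n}$ is a minimizer within distance $D$ of $o$. By (5), a good point satisfies $|x-a|<e^{-n/2}$, so it determines $a$.

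The oracle adds Gaussian noise with covariance $(\sigma^2/2)I$ in the tangent plane. Let $\mathbb Q_a$ be the law of the transcript. Let $\mathbb Q$ be its law when the oracle returns only noise. The chain rule for relative entropy gives
$$
D_{\rm KL}(\mathbb Q_a\|\mathbb Q)\le T\Lambda^2/\sigma^2 ,
$$
and this also bounds the mutual information between $a$ and the transcript. By Fano's inequality,
$$
\tfrac23\big(\tfrac n2-\log3\big)\le T\Lambda^2/\sigma^2+\log2 .
$$
For $n\ge18$ this yields $T\ge n\sigma^2/(4\Lambda^2)$, as claimed.

**Part (b), rounds.** Use the exact oracle $F=f$, which satisfies (A4) for every $\sigma$. Take $m$ from Lemma 5 with the method's batch size $B$. If $m\ge1$, the lemma gives $K\ge m$. Since $K\ge1$ always,
$$
K\ge\max\{1,m\}\ge\frac{n}{4\log(40C_1n^2B)} .
$$

**Part (b), budget.** Take $h$ and $m$ from Lemma 5 with $B=2$. Define
$$
F(x;\xi)=\frac\xi p\,f(x),\qquad\xi\sim\mathrm{Bernoulli}(p),\qquad p=\frac{\Lambda^2}{\Lambda^2+\sigma^2}.
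$$
Every sample loss is g-convex. Its gradient is unbiased, with variance at most $\Lambda^2(1-p)/p=\sigma^2$.

View the calls as sequential. A call with $\xi=0$ can be answered without access to $f$. A call with $\xi=1$, at one or two points, uses one round of Lemma 5. By Markov's inequality, at least $m$ calls have $\xi=1$ with probability at most $Tp/m$. The success probability is therefore at most $1/10+Tp/m$. It follows that
$$
T\ge\frac m{2p}\ge\frac{c\,n}{\log(2n)}\Big(1+\frac{\sigma^2}{\Lambda^2}\Big).
$$

**Small curvature.** If $n<n_0$, then $\zeta_\varepsilon\le1+2n_0$, and the bound on $K$ follows from $K\ge1$. Work on $\mathbb R$ with $o=0$. Let $H(t)=t_+^2$ for $t\le1$ and $H(t)=2t-1$ for $t>1$. The functions
$$
f_\pm(x)=2\varepsilon H(1\mp x/D)
$$
satisfy (A2) and (A3), are $\Lambda$-Lipschitz, and have disjoint sets of good points. Success on both forces the two transcript laws to be at total variation distance at least $1/3$.

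For Gaussian noise of variance $\sigma^2$, Pinsker's inequality bounds this distance by $\sqrt T\Lambda/\sigma$. For the Bernoulli oracle it is at most $Tp$. These give the two bounds on $T$. ∎

## D Proofs of Theorems 4 and 5

**Proof of Theorem 4.** We may assume $\sigma>0$ and, by homogeneity, $o=I$. Unit-speed geodesics through $X$ have the form $X^{1/2}e^{tH}X^{1/2}$, with $H$ symmetric and $\|H\|_F=1$. We identify the tangent vector with $H$.

Put $n=D/2$, and take $\psi$, $\mathcal A$ and $\Lambda$ as in Appendix C. For $a\in\mathcal A$, define
$$
v_a=(\cos a,\sin a,0,\dots,0)^\top,\qquad w_a=(-\sin a,\cos a,0,\dots,0)^\top,
$$
$$
h_a(X)=\tfrac12\log(v_a^\top Xv_a)+\tfrac12\log(w_a^\top X^{-1}w_a),\qquad f_a=\frac{16\varepsilon}n\,\psi\circ h_a .
$$
Along a unit-speed geodesic, each logarithm equals a constant plus the cumulant generating function of a distribution on the eigenvalues of $\pm H$. These eigenvalues lie in $[-1,1]$. Hence $h_a$ is g-convex, $1$-Lipschitz and $1$-smooth.

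It follows that $f_a$ is g-convex and $\Lambda$-Lipschitz, with smoothness constant at most $80\varepsilon/n\le L$. It vanishes at $\exp(n(w_aw_a^\top-v_av_a^\top))$, which is at distance $\sqrt2\,n\le D$ from $I$.

The Cauchy–Schwarz inequality $(v^\top w)^2\le(v^\top Xv)(w^\top X^{-1}w)$ gives
$$
\sin^4(a-a')=(v_a^\top w_{a'})^2(v_{a'}^\top w_a)^2\le e^{2h_a(X)+2h_{a'}(X)} .
$$
If $X$ is good for both $a$ and $a'$, then $|\sin(a-a')|<e^{-n/2}$. By the spacing of $\mathcal A$, this forces $a=a'$.

The gradient of $f_a$ at $X$ is a linear combination of $X^{1/2}v_av_a^\top X^{1/2}$ and $X^{-1/2}w_aw_a^\top X^{-1/2}$. It therefore lies in a subspace of dimension at most six that depends only on $X$. Let the oracle add Gaussian noise of variance $\sigma^2/6$ per coordinate in this subspace. Each call then contributes at most $3\Lambda^2/\sigma^2$ to the relative entropy. Fano's inequality, as in Theorem 3(a), gives
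$$
T\ge\frac{n\sigma^2}{12\Lambda^2}\ge\frac{c\,\sigma^2D^3}{\varepsilon^2}.\qquad∎
$$

**Proof of Theorem 5.** *Upper bound.* Let $x^\star$ minimize $f$ on the ball. Let $r_t$ and $\Delta_t$ be the distance to $x^\star$ and the function gap at iterate $t$, and put $\eta_t=6/(\lambda(t+2))$. Inequality (3), nonexpansiveness of the projection, and strong convexity give
$$
\mathbb E_tr_{t+1}^2\le(1-\lambda\eta_t)r_t^2-2\eta_t\Delta_t+\eta_t^2G^2(1+\sqrt\kappa\,r_t).
$$
Divide by $\eta_t$ and use
$$
\eta_tG^2\sqrt\kappa\,r_t\le\frac\lambda2r_t^2+\frac{\eta_t^2\kappa G^4}{2\lambda}.
$$
This yields
$$
2\,\mathbb E\Delta_t\le\frac\lambda6\big[(t-1)\mathbb Er_t^2-(t+2)\mathbb Er_{t+1}^2\big]+\eta_tG^2+\frac{\eta_t^2\kappa G^4}{2\lambda}.
$$
After multiplication by $t(t+1)$, the bracketed terms telescope, so
$$
2\sum_{t=1}^Tt(t+1)\,\mathbb E\Delta_t\le\frac{3T(T+1)G^2}{\lambda}+\frac{18T\kappa G^4}{\lambda^3}.
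$$
The weights $t(t+1)$ sum to $T(T+1)(T+2)/3$, which gives the stated expected error. Markov's inequality gives the upper bound on the budget.

*Lower bound.* Put $D'=\sqrt{\varepsilon/\lambda}\le D$ and $\sigma^2=G^2/2$. Take the Gaussian instances $f$ from Appendix C.2 with radius $D'$, and with $L$ large enough that it imposes no restriction. Define
$$
\tilde f=f+\tfrac\lambda2d(\cdot,o)^2 ,
$$
which is $\lambda$-strongly g-convex on a Hadamard manifold. Add the known gradient of the second term to each oracle answer. On the ball of radius $D$, the resulting second moment is at most
$$
(96\varepsilon/D'+\lambda D)^2+\sigma^2\le(97\lambda D)^2+G^2/2\le G^2 .
$$
The minimum of $\tilde f$ on the ball is at most $\lambda D'^2/2=\varepsilon/2$. Any $\varepsilon$-minimizer of $\tilde f$ thus has $f\le3\varepsilon/2$, so it is good for $f$. Appendix C.2 now gives
$$
T\ge c\,(1+\sqrt\kappa D')\frac{\sigma^2D'^2}{\varepsilon^2}=\frac c2\cdot\frac{G^2}{\lambda\varepsilon}\big(1+\sqrt{\kappa\varepsilon/\lambda}\big).\qquad∎
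$$
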